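# Counterexamples and a lower bound for derivative-free linesearch with prescribed directions in mixed integer nonsmooth optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the linesearch algorithm DFMOINT of Liuzzi and Lucidi for mixed integer multiobjective black-box problems. Its convergence theory assumes that the search directions are dense along a convergent subsequence of iterates. We show that no sequence of directions fixed in advance can guarantee this. For any values of the parameters, we construct one bound constrained problem, convex and piecewise linear in the continuous variables, on which every dense sequence fails: from a starting point that depends on the sequence, no limit point is stationary. We then allow $p$ prescribed directions per iteration, keeping the best linesearch result. With $n$ binary and $n+1$ continuous variables, $p$ must be at least of order $2^n/n$ to guarantee one stationary limit point, even on convex problems, whereas $p=2^n$ suffices on Lipschitz problems. The results are stated for coinciding objectives and a single starting point.

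**AMS** 90C11, 90C56, 90C29, 65K05

## 1 Introduction

Simulation-based design problems often involve several objectives, both real and integer decisions, and functions that are not differentiable. The descent directions of such functions may form a very narrow cone. For this reason, many derivative-free methods draw their directions from a sequence that is dense in the unit sphere.

In this paper we ask whether such a sequence can be fixed in advance for problems of the form

$$\min\ F(x,z)=(f_1(x,z),\dots,f_q(x,z))^\top\quad\text{s.t.}\quad x\in X,\ z\in Z. \tag{1}$$

Here $X\subset\mathbb R^{n_c}$ is a compact box with nonempty interior, $Z$ is the set of integer points of a bounded box, and each $f_i$ is Lipschitz continuous in $x$.

Linesearches along dense directions were analysed in [5] and extended to several objectives in [12]. They were combined with primitive integer directions in DFNDFL [6] and, for several objectives, in DFMOINT [11]. According to [11, Proposition 4.5], a limit point is stationary w.r.t. the continuous variables if the directions are dense *along a subsequence converging to it*. This hypothesis concerns the run, and cannot be checked beforehand.

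Without integer variables the difficulty can be removed. Riis, Ehrhardt, Quispel and Schönlieb [13] call a sequence *cyclically dense* if, for each $r>0$, all sufficiently long blocks of consecutive terms are $r$-covers of the sphere. For a related linesearch method, they prove that such a sequence makes every limit point stationary.

As for negative results, Audet [1] gives examples that delimit the theory of pattern search, and Huang and Zhang [8] prove non-convergence of probabilistic direct search with too few directions. The exponential lower bounds in [4, 9] concern the cost of approximate stationarity for nonconvex continuous problems. The closest example is due to Audet, Bouchet and Bourdin [2, Example 1]. There, a specially chosen search step makes the iterates alternate between two regions, out of phase with a specially ordered dense sequence. We use the same idea of staying out of phase. However, our sequence is arbitrary, there is no search step, and the continuous variables converge.

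We obtain the following results, all for $f_1=\dots=f_q$ and a single starting point.

- For given parameters, there is **one** problem, convex and piecewise linear in $x$, with the following property. For **every** dense sequence, DFMOINT has a starting point from which **no** limit point is stationary (Proposition 5.3).
- Suppose that each iteration performs $p$ linesearches along prescribed directions and keeps the best result. If $p\le c\,2^n/n$, where $c>0$ depends on the parameters, the same failure occurs on a convex problem with $n$ binary and $n+1$ continuous variables. Here the problem depends on the directions (Proposition 4.1).
- With $n$ binary variables, $2^n$ suitably prescribed directions per iteration always yield a stationary limit point (Proposition 6.2). Hence the lower bound is sharp up to a factor $O(n)$.

Thus the density hypothesis of [11, Proposition 4.5], on which [11, Proposition 4.7] also relies, can be neither removed nor secured by a better sequence.

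### 1.1 Notations and preliminary material

Superscripts denote components, and subscripts denote terms of a sequence. The Euclidean unit sphere is $\mathbb S$, and $[x]$ is the projection of $x$ onto $X$. An integer vector is *primitive* if its components have greatest common divisor 1. We write $\bar D$ for the finite set of primitive differences of points of $Z$.

From now on $f_1=\dots=f_q=f$, with $q$ arbitrary. The definitions of [11] then read as follows.

**Definition 1.1 (Stationarity).** A point $(x,z)$ is *c-stationary* if the Clarke derivative of $f(\cdot,z)$ at $x$ is nonnegative along every direction feasible for $X$. It is *stationary* if, in addition, $f(x,z)\le f(x,z+d)$ for all $d\in\bar D$ with $z+d\in Z$.

## 2 The algorithm

When the objectives coincide and there is one starting point, the list kept by DFMOINT holds a single point in all the runs that we construct. We state the resulting method, allowing several directions per iteration.

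> **Algorithm 1.**
>
> *Data:* $\theta,\delta\in(0,1)$; $\gamma,\xi_0>0$; $\alpha_0=1$; $(x_0,z_0)\in X\times Z$; $D_0\subseteq\bar D$; nonempty ordered sets $S_k\subset\mathbb S$ with $|S_k|\le p$.
>
> For $k=0,1,\dots$ perform the two phases below.
>
> **Phase 1.** For each $s\in S_k$, let $\psi_s(\alpha)=f([x_k+\alpha s],z_k)+\gamma\alpha^2$. The search along $s$ *fails* if $\psi_s(\alpha_k)>f(x_k,z_k)$. Otherwise it returns $([x_k+\alpha s],\alpha)$, where $\alpha$ is the first of $\alpha_k,\alpha_k/\delta,\dots$ with $\psi_s(\alpha/\delta)\ge\psi_s(\alpha)$.
>
> If all searches fail, set $(x_{k+1},\alpha_{k+1})=(x_k,\theta\alpha_k)$. Otherwise take the returned pair with the lowest value of $f$, the first one in case of ties.
>
> **Phase 2.** If some $d\in D_k$ satisfies $z_k+d\in Z$ and $f(x_{k+1},z_k+d)\le f(x_{k+1},z_k)-\xi_k$, choose any such $d$. Set $z_{k+1}=z_k+d$, and leave $\xi_k$ and $D_k$ unchanged.
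>
> Otherwise set $z_{k+1}=z_k$ and $\xi_{k+1}=\theta\xi_k$, and enlarge $D_k$ strictly within $\bar D$, unless $D_k=\bar D$.

For $p=1$, Phase 1 is the Projected Expansion of [11]. Phase 2 is Phases 2.A and 2.B of DFMOINT without the expansion of discrete steps. We read the equality of lists in Phase 2.B as equality of their points. As in [6, 11], the same factor $\theta$ reduces $\alpha_k$ and $\xi_k$.

The discrete expansion has no effect when the variables are binary. It also has no effect if, for each accepted $d$,

$$z_k+d\ \text{ minimizes } f(x_{k+1},\cdot)\text{ on }Z,\qquad z_k+3d\in Z. \tag{2}$$

Indeed, the doubled step is then rejected and is not the largest feasible step. Each of our examples falls into one of these two cases. Hence, for $p=1$, the runs below are runs of DFMOINT itself.

The phrase "every run" refers to all choices of $D_0$, of its enlargements, and of $d$.

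## 3 The continuous trajectory

We associate a convex function with each vertex of a cube. These functions agree on a cone that will contain the iterates, but a long step from that cone can be accepted by at most one of them.

Let $x=(x^0,x^1,\dots,x^n)$, let $X=[-R,R]^{n+1}$ with $R=2+1/\delta$, and let $V=\{-1,1\}^n$. Set

$$\lambda=\frac{1-\max\{\theta,\delta\}}4,\quad \kappa=\frac{\lambda}{13\sqrt n},\quad \varepsilon=\frac{\lambda}{8n},\quad \eta=\frac{\varepsilon}{32},\quad A=\frac6\lambda,\quad K=\frac{100}{\varepsilon}.$$

Let $T$ be the least integer such that

$$\theta^T\le\frac{\kappa\varepsilon^2}{1600\,p}. \tag{3}$$

In particular $\theta^T\le\varepsilon/200$. Also $T=O(1+\log(np))$, with a constant depending only on $\theta$ and $\delta$.

Multiplying $f$ by a positive constant has the same effect as dividing $\gamma$ and $\xi_0$ by it. Therefore, in Sections 3–5 we may assume

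$$\gamma\le1/2,\qquad \xi_0\le\lambda\theta/2. \tag{4}$$

For $v\in V$ and $i=1,\dots,n$, define $t(x)=-x^0$ and $u_v^i(x)=v^ix^i/\kappa-x^0$. Put

$$g_v(x)=\max\Big\{t(x),\ \eta\,t(x)+\max_i\max\{\tfrac14u^i_v(x),\,-Au_v^i(x)\}\Big\},\qquad g_*=\max_{v\in V}g_v.$$

These functions are convex, piecewise linear and positively homogeneous. Moreover,

$$g_v(0)=0,\qquad g_v((1,\kappa v))=-\eta<0\quad (v\in V). \tag{5}$$

Finally, let

$$Q=\{x:\ |x^i|\le\kappa(1+\varepsilon)t(x),\ i=1,\dots,n\},\qquad U=\{s\in\mathbb S:\ -s\in Q\},$$

$$C_v=\{s\in\mathbb S:\ s^0>0,\ |u_v^i(s)|<\varepsilon/4,\ i=1,\dots,n\}.$$

We write $\operatorname{sg}(x)\in V$ for the vector of signs of $x^1,\dots,x^n$, counting zero as positive.

**Lemma 3.1.**

(i) On $Q$ we have $-\varepsilon t\le u_v^i\le(2+\varepsilon)t$ and $g_v=g_*=t$.

(ii) Every $s\in U$ has $s^0>9/10$. Hence any two vectors of $U$ have positive inner product.

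(iii) The sets $C_v$ are nonempty, open in $\mathbb S$ and pairwise disjoint. Every unit vector within distance $\kappa\varepsilon/8$ of a point of $C_v$ belongs to $U$.

**Proof.** Point (i) follows from the definition of $Q$, since $\eta\le1/4$, $(2+\varepsilon)/4\le3/4$ and $A\varepsilon\le3/4$.

If $s\in U\cup C_v$, then $|s^i|\le2\kappa$ for $i\ge1$. So $s^0\ge1-2\kappa\sqrt n>9/10$, which gives (ii).

The set $C_v$ is open and contains the normalization of $(1,\kappa v)$. For $s\in C_v$ we have $v^is^i/\kappa>s^0-\varepsilon/4>0$, so $v=\operatorname{sg}(s)$ and the sets are disjoint. If $\tilde s\in\mathbb S$ and $\|\tilde s-s\|\le\kappa\varepsilon/8$, then

$$|\tilde s^i|/\kappa\le s^0+3\varepsilon/8\le\tilde s^0+\varepsilon/2\le(1+\varepsilon)\tilde s^0.\qquad\Box$$

**Lemma 3.2.** Let $x\in Q$, $\tau=t(x)>0$, $s\in\mathbb S$, $\beta>(1+2\lambda)\tau$ and $y=x+\beta s$. Suppose that $v\in V$ satisfies $g_v(y)\le2\tau$. Then:

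(i) $v^iy^i/\kappa>\lambda\tau/2$ for $i=1,\dots,n$;

(ii) if $\beta\ge K\tau$, then $s\in C_v$.

**Proof.** The assumption gives $y^0\ge-2\tau$ and

$$-(2\tau+\eta y^0)/A\le u_v^i(y),\qquad |u_v^i(y)|\le8\tau+4\eta y^0. \tag{6}$$

Suppose that $y^0\le\lambda\tau$. Then $|u^i_v(y)|\le9\tau$, so $|y^i|\le11\kappa\tau$. Since $|x^i|\le2\kappa\tau$ and $|y^0-x^0|\le(1+\lambda)\tau$, we get

$$\beta\le(1+\lambda)\tau+13\kappa\sqrt n\,\tau=(1+2\lambda)\tau,$$

a contradiction. Hence $y^0>\lambda\tau$. Now (6) yields

$$v^iy^i/\kappa=y^0+u_v^i(y)\ge y^0-(2/\lambda+\eta)y^0/A\ge y^0/2,$$

which proves (i).

Next, $\beta s^0=y^0+\tau$, so $s^0>0$ and $y^0\le\beta$. By (6) and Lemma 3.1(i), $\beta|u_v^i(s)|\le11\tau+4\eta\beta$. If $\beta\ge K\tau$, this gives $|u_v^i(s)|\le11\varepsilon/100+\varepsilon/8<\varepsilon/4$. $\Box$

We now fix the successful continuous steps in advance.

**Definition 3.3 (Schedule).** A *schedule* is a sequence $(k_j,\sigma_j)_{j\ge1}$ with $\sigma_j\in S_{k_j}\cap U$, $k_1\ge|\bar D|$ and $k_j>k_{j-1}+T$, where $k_0=-1$. We associate with it

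$$a_j=\theta^{k_j-j+1},\qquad y_j=-\sum_{l\ge j}a_l\sigma_l,\qquad \tau_j=t(y_j).$$

*Stage* $j$ of a run begins after Phase 1 of iteration $k_{j-1}$, or at the start if $j=1$. It ends with Phase 1 of iteration $k_j$.

Since $a_{j+1}\le\theta^Ta_j$ and $Q$ is a closed convex cone, we have $y_j\in Q$ and $y_j\to0$. Furthermore,

$$\tfrac9{10}a_j\le\tau_j\le\|y_j\|\le\frac{a_j}{1-\lambda}\le 2a_j,\qquad \tau_{j+1}\le2\theta^Ta_j\le4\theta^T\tau_j. \tag{7}$$

We want the continuous variables to stay at $y_j$ during stage $j$, and to move to $y_{j+1}=y_j+a_j\sigma_j$ at its end. To list the vertices that could prevent this, put

$$V_k=\{v:\ S_k\cap C_v\ne\emptyset\},$$

$$E(k,\sigma)=\{\operatorname{sg}(\theta^{-l}s-\sigma):\ 1\le l<T,\ s\in S_{k-l}\}\cup\{\operatorname{sg}(s/\delta-\sigma):\ s\in S_k\},$$

$$B_j=E(k_j,\sigma_j)\cup\bigcup_{k_{j-1}<k<k_j}V_k.$$

Note that $|V_k|\le p$ and $|E(k,\sigma)|\le Tp$.

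**Proposition 3.4.** Let $v\in V\setminus B_j$ or $v=*$. Suppose that

$$f(\cdot,z)\ge g_v,\qquad f(y_j,z)\le2\tau_j,\qquad f(y_{j+1},z)\le2\tau_{j+1}.$$

Consider Phase 1 with $(x_k,z_k)=(y_j,z)$ and $\alpha_k=\theta^{k-j+1}$.

(i) If $k_{j-1}<k<k_j$, all searches fail.

(ii) If $k=k_j$, the search along $\sigma_j$ returns $(y_{j+1},a_j)$. The search along any other $s$ either fails or returns $(y_j+a_js,a_j)$.

**Proof.** Consider a point $y=y_j+\beta s$ of one of two types:

- $\beta=\theta^{-l}a_j$ and $s\in S_{k_j-l}$, with $1\le l<k_j-k_{j-1}$;
- $\beta=a_j/\delta$ and $s\in S_{k_j}$.

These points, and the points $y_j+a_js$, have norm at most $R$, so the projection is inactive. By (7),

$$\beta\ge\frac{1-\lambda}{1-4\lambda}\tau_j>(1+2\lambda)\tau_j.$$

We claim that $g_v(y)>2\tau_j$, and suppose otherwise. If $v=*$, the conclusion of Lemma 3.2(i) holds for every vertex, which is impossible. So let $v\in V$. We have $y=y_{j+1}+\beta s-a_j\sigma_j$ and

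$$|y_{j+1}^i|/\kappa\le2\tau_{j+1}\le8\theta^T\tau_j<\lambda\tau_j/2\qquad(i\ge1).$$

Lemma 3.2(i) therefore gives $v=\operatorname{sg}(\beta s-a_j\sigma_j)$. Hence $v\in E(k_j,\sigma_j)$, unless $y$ is of the first type with $l\ge T$. In that case $\beta\ge\theta^{-T}\tau_j/2\ge K\tau_j$, and Lemma 3.2(ii) gives $v\in V_{k_j-l}$. Both conclusions contradict $v\notin B_j$.

Thus $f(y,z)>f(y_j,z)$ for both types. This proves (i), and excludes expansions at iteration $k_j$. Finally, by (4) and (7),

$$f(y_{j+1},z)+\gamma a_j^2\le(4\theta^T+\tfrac12)a_j\le\tau_j\le f(y_j,z),$$

so the search along $\sigma_j$ succeeds. $\Box$

## 4 The binary case

We now perturb the functions $g_v$ slightly, so that Phase 2 keeps the integer variables outside the sets $B_j$.

**Proposition 4.1 (Lower bound on the number of directions).** Let $X=[-R,R]^{n+1}$ and $Z=\{0,1\}^n$, and suppose that

$$2^n>6Tp+2. \tag{8}$$

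For every sequence $\{S_k\}$ with $|S_k|\le p$, there are a function $f$, Lipschitz continuous and jointly convex in $(x,z)$, and a starting point with the following property. In every run of Algorithm 1 from that point, $x_k\to0$ and no limit point is c-stationary.

Condition (8) holds whenever $p\le c\,2^n/n$, where $c>0$ depends only on $\theta$ and $\delta$.

**Proof.** The last assertion holds because $T=O(n)$ for $p\le2^n$.

If $\bigcup_kS_k$ is not dense, there are $\bar s\in\mathbb S$ and $\mu\in(0,1)$ with $\bar s^\top s\le\mu$ for all its elements $s$. Take $f=\mu\|x\|-\bar s^\top x$ and $x_0=0$. The algorithm never moves, although $\bar s$ is a descent direction. We may therefore assume density, so that $V_k\neq\emptyset$ for infinitely many $k$.

*The schedule.* Let $k_j$ be the first $k>k_{j-1}+T$ with $k\ge|\bar D|$ and $V_k\ne\emptyset$. Say that one element of $S_{k_j}$ *outranks* another if its $0$th component is larger, or if these components are equal and it comes earlier.

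Start from an element of $S_{k_j}$ lying in some $C_v$. As long as possible, replace it by an element that outranks it and lies within distance $\rho=\kappa\varepsilon/(8p)$ of it. After fewer than $p$ replacements we reach a direction $\sigma_j$. By Lemma 3.1(iii), $\sigma_j\in U$.

By the choice of $k_j$, we have $|B_j|\le2Tp$ for $j\ge2$. Identify $z\in Z$ with $2z-\mathbf 1\in V$, and fix $w_0\in V$. By (8), for $h=1,2,\dots$ we can choose

$$w_h\in V\setminus\big(\{w_0,w_{h-1}\}\cup B_{2h}\cup B_{2h+1}\cup B_{2h+2}\big). \tag{9}$$

*The function.* For $j\ge1$ and $v\in V$, let

$$e_{j,v}=\begin{cases}\theta^{j/2+1/4}&\text{if } j \text{ is even and } v=w_{j/2},\\ \theta^{j/2}&\text{otherwise.}\end{cases}$$

Let $\varphi_v(r)=r$ for $r\le0$ and $\varphi_v(\tau_j)=(1+e_{j,v})\tau_j$. Make $\varphi_v$ affine on each $[\tau_{j+1},\tau_j]$ and on $[\tau_2,\infty)$.

Since $\theta^{1/4}\le1-\lambda$, we have $e_{j+1,v}\le(1-\lambda)e_{j,v}$. Since $\tau_{j+1}\le\lambda\tau_j$, the slope on $[\tau_{j+1},\tau_j]$ lies between $1+e_{j,v}$ and $1+e_{j,v}/(1-\lambda)$. Hence the slopes decrease to 1 as $j$ grows. Thus $\varphi_v$ is convex, strictly increasing and Lipschitz continuous. Define

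$$f(x,v)=\max\{\varphi_v(t(x)),g_v(x)\}\quad(v\ne w_0),\qquad f(x,w_0)=\max\{\varphi_{w_0}(t(x)),g_*(x)\}.$$

By Lemma 3.1(i),

$$f(y_j,v)=(1+e_{j,v})\tau_j\le2\tau_j\quad\text{for all } j \text{ and } v. \tag{10}$$

In the original binary coordinates, $f$ agrees on $X\times Z$ with the jointly convex function

$$(x,\zeta)\mapsto\max_{z\in Z}\Big\{f(x,z)-L\sum_i(\zeta^i+z^i-2\zeta^iz^i)\Big\},$$

provided that $L$ exceeds the oscillation of $f$ on $X\times Z$.

*The run.* Start from $(y_1,w_0)$. We prove the following by induction over the phases.

- During stage $j$, the continuous point is $y_j$ and Phase 1 uses $\alpha_k=\theta^{k-j+1}$. The stage ends with the move to $y_{j+1}$.
- The integer variables do not change in odd stages. In stage $2h$ they change exactly once, from $w_{h-1}$ to $w_h$.

Consider Phase 1. By (9) and (10), Proposition 3.4 applies to every integer value $v$ used in stage $j$. It remains to check that $\sigma_j$ is selected at iteration $k_j$.

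If $\sigma_j$ outranks $s$, then $f(y_j+a_js,v)\ge\varphi_v(\tau_{j+1})=f(y_{j+1},v)$. The inequality is strict unless $s$ comes after $\sigma_j$.

If $s$ outranks $\sigma_j$, then $y_j+a_js=y_{j+1}+a_j(s-\sigma_j)$. By (3) and (7),

$$a_j\|s-\sigma_j\|>a_j\rho\ge K\tau_{j+1}.$$

If the value at this point were at most $2\tau_{j+1}$, Lemma 3.2(ii) would place the normalization of $s-\sigma_j$ in $C_v\subset U$. This contradicts Lemma 3.1(ii), because $(s-\sigma_j)^\top\sigma_j\le0$. So $\sigma_j$ is selected.

Consider Phase 2. In odd stages all the values (10) coincide, so no move occurs. In particular, $D_k=\bar D$ by the end of stage 1. From then on, every other point of $Z$ is available as a neighbor.

In stage $j=2h$, the only value better than $w_{h-1}$ is $w_h$. It minimizes $f(y_j,\cdot)$, and the gain is $\theta^h(1-\theta^{1/4})\tau_j\ge\lambda\theta^h\tau_j$. If the move has not occurred before iteration $k_j-1$, then exactly $h-1$ integer moves have been made, so

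$$\xi_{k_j-1}=\xi_0\theta^{k_j-h}=\xi_0\theta^{h-1}a_j\le\lambda\theta^h\tau_j.$$

The move then occurs at that iteration, and the induction is complete.

Every limit point is thus $(0,v)$ with $v\ne w_0$. By (5), $f(r(1,\kappa v),v)=-\eta r$ for $r\ge0$, so this point is not c-stationary. $\Box$

For instance, take $\theta=\delta=1/2$, $p=1$ and $n=8$. Then $T=37$ and (8) holds. Eight binary and nine continuous variables therefore suffice to defeat any sequence in DFMOINT with these parameters.

The example also applies to DFNDFL [6], run with all primitive directions and with no move in its Phase 3. Take $S_k=\{s_k,-s_k\}$. The linesearch of DFNDFL makes the same decisions, since every unsuccessful trial point has a value above the current one.

Integer moves never occur at consecutive iterations in this example. So, if each term of a dense sequence is listed twice, the directions remain dense along the iterations that reduce $\xi_k$. This is the hypothesis of Theorem 3.8 in the arXiv version of [6], which is therefore insufficient for this form of the method.

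## 5 The piecewise linear case

The function of Section 4 stores the direction sequence in infinitely many affine pieces. We now remove all dependence of the function on the sequence. The primitive neighborhoods will serve as a finite memory of the last two successful directions, and a fixed map will select a vertex from this memory.

We need two lemmas. The first is an application of the Chinese remainder theorem of a kind familiar in lattice visibility; see [3, 7] for related results.

**Lemma 5.1.** For every graph on $\{1,\dots,N\}$ there are distinct points $z(1),\dots,z(N)\in\mathbb Z^N$ such that $z(i)-z(j)$ is primitive if and only if $i$ and $j$ are adjacent.

**Proof.** Assign distinct primes $\pi_{ij}$ to the nonadjacent pairs $\{i,j\}$. Set $z(h)^h=0$, and set $z(i)^h=1$ if $i$ is adjacent to $h$. For every other $i$, choose a positive integer $z(i)^h$ such that, for each nonadjacent pair $\{i,j\}$,

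$$z(i)^h\equiv\begin{cases}1\pmod{\pi_{ij}}&\text{if $j$ is adjacent to $h$},\\0\pmod{\pi_{ij}}&\text{otherwise.}\end{cases}$$

The points are distinct, since $z(i)$ vanishes only in component $i$. If $i$ and $j$ are adjacent, component $i$ of $z(j)-z(i)$ equals 1. If they are not, then modulo $\pi_{ij}$ both $z(i)^h$ and $z(j)^h$ equal 1 when $h$ is adjacent to $i$ or $j$, and both equal 0 otherwise. $\Box$

The second lemma uses random binning, an idea from coding for memories with defects [10]. In this section $p=1$, $m=64T$ and $b=14mT$.

**Lemma 5.2.** For $n$ sufficiently large, $b\le 2^n$ and there is a map $H:V\times V\to V$ with the following property. If $P,P',G\subseteq V$, $|P|=|P'|=m$ and $|G|\le b$, then $H$ maps at most $2m+b$ elements of $P\times P'$ into $G$.

**Proof.** We have $T=O(\log n)$, so $b\le2^n$ for large $n$. It suffices to consider $|G|=b$. Choose the values of $H$ independently and uniformly. There are at most $2^{n(2m+b)}$ triples $(P,P',G)$, and each $P\times P'$ has $2^{m^2}$ subsets. The probability of failure is therefore at most

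$$2^{n(2m+b)}\,2^{m^2}\,(b/2^n)^{2m+b+1}=2^{m^2-n}\,b^{2m+b+1}=2^{O(\log^3n)-n},$$

which is less than 1 for large $n$. $\Box$

**Proposition 5.3 (One problem for all sequences).** Given $\theta,\delta,\gamma,\xi_0$, there is a problem (1) in which each $f(\cdot,z)$ is a maximum of finitely many affine functions, and which has the following property. For every sequence $\{s_k\}$ dense in $\mathbb S$, there is a starting point such that, in every run of DFMOINT from that point, $x_k\to0$ and no limit point is c-stationary.

**Proof.** *The problem.* Fix $n$ and $H$ as in Lemma 5.2, and put $H(*,v)=*$. Consider the graph on $(V\cup\{*\})\times V$ in which distinct nodes $(v,v')$ and $(w,w')$ are adjacent when $v'=w$ or $w'=v$.

Lemma 5.1 gives a lattice point $z(\omega)$ for each node $\omega$. Let $Z$ consist of the integer points of a box containing all the points $z(\omega)+3(z(\omega')-z(\omega))$. Define

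$$\ell_w(x)=\tfrac74t(x)-\sum_{i=1}^nu_w^i(x),\qquad f(x,z(v,v'))=\max\Big\{g_{H(v,v')}(x),\ \max_{w\in V\setminus\{v'\}}\ell_w(x)\Big\}.$$

At all other points of $Z$, let $f$ be a constant exceeding these functions on $X$. The problem is now fixed.

*The schedule.* Let $\{s_k\}$ be dense, so that it visits each $C_v$ infinitely often. We construct intervals of iterations $I_1,I_2,\dots$ and sets $P_j\subset V$, with $P_{-1}=P_0=\emptyset$.

The interval $I_1$ starts at $T+|\bar D|$, and exactly $T$ iterations lie between consecutive intervals. The interval $I_j$ ends as soon as its directions have visited $m$ different sets $C_v$ with $v\notin P_{j-1}\cup P_{j-2}$. These $m$ vertices form $P_j$. For $v\in P_j$, let $k_j(v)$ be the first $k\in I_j$ with $s_k\in C_v$.

Any choice of vertices $v_j\in P_j$ defines a schedule, with $k_j=k_j(v_j)$ and $\sigma_j=s_{k_j}$. For $j\ge2$, let $G_j$ consist of:

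- the vertices $v$ such that $C_v$ is visited between the start of $I_{j-1}$ and the end of $I_{j+1}$;
- the elements of $E(k_l(v),s_{k_l(v)})$, for $l\in\{j,j+1\}$ and $v\in P_l$.

Each interval visits at most $3m$ sets $C_v$, so $|G_j|\le9m+2T+2mT\le b$. The set $G_j$ does not depend on the choice of the vertices, and it contains $B_j\cup B_{j+1}$ for every choice.

We claim that the vertices can be chosen so that

$$H(v_{j-1},v_j)\notin G_j\quad\text{for all }j\ge2. \tag{11}$$

Let $W_1=P_1$. Let $W_j$ be the set of $v'\in P_j$ such that $H(v,v')\notin G_j$ for some $v\in W_{j-1}$. Then $H$ maps $W_{j-1}\times(P_j\setminus W_j)$ into $G_j$, so Lemma 5.2 gives

$$|W_{j-1}|\,|P_j\setminus W_j|\le2m+b\le16mT=m^2/4.$$

By induction, $|W_j|\ge m/2$ for all $j$. Hence there are arbitrarily long finite choices satisfying (11), and König's lemma provides an infinite one. Fix it, and put $v_0=*$ and $\omega_j=(v_{j-1},v_j)$.

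*The values at $y_j$.* Since $\sigma_j\in C_{v_j}$, Lemma 3.1(i) and (7) give

$$|u_{v_j}^i(y_j)|\le a_j\varepsilon/4+3\tau_{j+1}\le\varepsilon\tau_j.$$

As $n\varepsilon<1/4$, it follows that $\tfrac32\tau_j\le\ell_{v_j}(y_j)\le2\tau_j$.

Let $w\ne v_j$. At an index where $w$ and $v_j$ differ, $u_w^i(y_j)=2\tau_j-u_{v_j}^i(y_j)\ge(2-\varepsilon)\tau_j$. At all other indices, $u_w^i(y_j)\ge-\varepsilon\tau_j$. Hence $\ell_w(y_j)<\tau_j$, and

$$f(y_j,z(v,v'))=\begin{cases}\tau_j&\text{if }v'=v_j,\\ \ell_{v_j}(y_j)\in[\tfrac32\tau_j,2\tau_j]&\text{if }v'\ne v_j.\end{cases} \tag{12}$$

*The run.* Start from $(y_1,z(\omega_1))$. We show by induction that the continuous variables follow the schedule, and that the integer variables change exactly once in each stage $j\ge2$, from $z(\omega_{j-1})$ to $z(\omega_j)$.

By (11) and (12), Proposition 3.4 applies to each integer value used in stage $j$. Since $p=1$, this settles Phase 1.

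In stage 1, the point $z(\omega_1)$ minimizes $f(y_1,\cdot)$. No integer move occurs, and $D_k$ becomes $\bar D$.

Stage $j\ge2$ begins at the node $\omega_{j-1}=(v_{j-2},v_{j-1})$, where $v_{j-1}\ne v_j$. By (12), the better points of $Z$ are exactly those of the form $z(w,v_j)$. Since also $v_j\ne v_{j-2}$, the only one reachable by a primitive step is $z(\omega_j)$.

The gain of this move is at least $\tau_j/2$. If it has not occurred before iteration $k_j-1$, then $j-2$ integer moves have been made, so $\xi_{k_j-1}=\xi_0a_j\le\tau_j/2$. The move therefore occurs within the stage. It reaches a minimizer of $f(y_j,\cdot)$, so (2) holds and no further move occurs in this stage.

Every limit point is thus $(0,z(v,v'))$ with $v,v'\in V$. Let $\bar v=H(v,v')$ and $\bar s=(1,\kappa\bar v)$. We must check that $f(\cdot,z(v,v'))$ has a descent direction at $0$. The pieces $\ell_w$ as defined above can be positive at $\bar s$, so we make one last modification of $f$ that preserves the run.

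*Restoring the descent ray.* For $v,v'\in V$, write $\phi=f(\cdot,z(v,v'))$ and replace it by

$$\hat\phi(x)=\min_{r\ge0}\{\phi(x-r\bar s)-\eta r\}. \tag{13}$$

Since $g_{\bar v}$ is sublinear, (5) gives

$$\phi(x-r\bar s)-\eta r\ge g_{\bar v}(x-r\bar s)+g_{\bar v}(r\bar s)\ge g_{\bar v}(x).$$

Thus $g_{\bar v}\le\hat\phi\le\phi$. As the finite value function of a linear program, $\hat\phi$ is a maximum of finitely many affine functions. It does not depend on $\{s_k\}$. Moreover $\hat\phi(r\bar s)=-\eta r$ for $r\ge0$.

It remains to check that (12) is unchanged. We have $t(\bar s)=-1$, and $u_w^i(\bar s)$ equals $0$ or $-2$ according to whether $w^i=\bar v^i$ or not. A linear piece of $\phi$ remains a minorant of $\hat\phi$ whenever its value at $\bar s$ is at most $-\eta$. To secure this for all the pieces needed in (12), we use throughout the construction, in place of $\ell_w$, the damped pieces

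$$\tilde\ell_w=t+\nu(\ell_w-t),\qquad \nu=\frac1{4n},$$

and we scale $f$ so that $\xi_0\le\nu/4$ in addition to (4).

With these pieces, (12) holds with second value $\tilde\ell_{v_j}(y_j)\in[(1+\nu/2)\tau_j,2\tau_j]$. Each integer move then gains at least $\nu\tau_j/2\ge\xi_0a_j$, which is all that the analysis of the run requires. Furthermore,

$$\tilde\ell_w(\bar s)\le-1+2n\nu=-\tfrac12\le-\eta.$$

Hence $\hat\phi\ge g_{\bar v}$ and $\hat\phi\ge\tilde\ell_w$ for $w\ne v'$, that is, $\hat\phi=\phi$. The final function is therefore simply

$$f(x,z(v,v'))=\max\Big\{g_{H(v,v')}(x),\ \max_{w\in V\setminus\{v'\}}\tilde\ell_w(x)\Big\}, \tag{14}$$

with a larger constant at the other points of $Z$. It produces the run described above and satisfies $f(r\bar s,z(v,v'))=-\eta r$ for $r\ge0$. So no limit point is c-stationary. $\Box$

For $p=1$, the objectives in Propositions 4.1 and 5.3 need not coincide everywhere. We may take $f_i=\max\{f,r_i\}$, with arbitrary convex functions $r_i$ that are negative on $X$. This changes no value at the points $y_j$ or near the limit points, and rejected trial points remain rejected.

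## 6 Convergence analysis

We finally show that the exponential order in Proposition 4.1 is correct. We also show that the failure requires both prescribed directions and infinitely many integer moves. Here $f$ is any function that is Lipschitz continuous in $x$. The arguments follow [5, 6, 13]; in particular, Proposition 6.2(ii) and (iii) adapt [13, Theorems 3.5 and 3.9].

**Lemma 6.1.**

(i) In every run of Algorithm 1, $\alpha_k\to0$ and $\|x_{k+1}-x_k\|\to0$. Some limit point $(\bar x,\bar z)$ satisfies $f(\bar x,\bar z)\le f(\bar x,\bar z+d)$ for all feasible $d\in\bar D$.

(ii) Let $(\bar x,\bar z)$ be any point that is not c-stationary. There are an open neighborhood $N$ of $\bar x$ and a nonempty open set $C\subseteq\mathbb S$ such that every run has only finitely many $k$ with $x_k\in N$, $z_k=\bar z$ and $S_k\cap C\ne\emptyset$.

**Proof.** Phase 1 either multiplies the stepsize by $\theta$ or decreases $f$ by at least $\gamma\alpha_{k+1}^2$. Since $f$ is bounded on $X\times Z$, we get $\alpha_k\to0$. Also $\|x_{k+1}-x_k\|\le\alpha_{k+1}$.

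In the same way, Phase 2 fails infinitely often. Hence $\xi_k\to0$ and eventually $D_k=\bar D$. Any limit point of $(x_{k+1},z_{k+1})$ along these iterations satisfies (i).

For (ii), the Clarke derivative is continuous in the direction. It is therefore negative along some unit vector in the interior of the cone of feasible directions. Hence there are $N$, $C$ and $\mu,\rho>0$ with $2\gamma\rho\le\mu$ such that

$$x+\beta s\in X,\qquad f(x+\beta s,\bar z)\le f(x+\alpha s,\bar z)-\mu(\beta-\alpha)$$

for all $x\in N\cap X$, $s\in C$ and $0\le\alpha\le\beta\le\rho$.

At the iterations in question, $\psi_s$ is thus strictly decreasing on $[0,\rho]$ for some $s\in S_k$. Once $\alpha_k\le\rho$, the search along $s$ returns a stepsize larger than $\delta\rho$. Then $f$ decreases by at least $\gamma\delta^2\rho^2$, which can happen only finitely often. $\Box$

**Proposition 6.2.** The following statements hold for Algorithm 1.

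(i) Let $Z=\{0,1\}^n$. There is a sequence $\{S_k\}$ with $|S_k|\le2^n$, depending only on $n$ and $n_c$, for which every run on every problem has a stationary limit point.

(ii) Let $p=1$, and let the directions be independent and uniform on $\mathbb S$. Fix the problem and the starting point, and let the choices in Phase 2 depend only on the past. Almost surely, every limit point is c-stationary and at least one is stationary.

(iii) Let $p=1$, and let the directions be cyclically dense. If $z_k$ is eventually constant, every limit point is c-stationary.

**Proof.** *Point (i).* Take a dense sequence $\mathbf s_0,\mathbf s_1,\dots$ in the product of $2^n$ copies of $\mathbb S$. When $k+1$ is an odd multiple of $2^l$, let $S_k$ consist of the entries of $\mathbf s_l$.

Take $(\bar x,\bar z)$ from Lemma 6.1(i), and let $Z^*$ be the set of $z$ such that $(\bar x,z)$ is a limit point. All limit points have the same value, and distinct binary points differ by a primitive vector. Hence every $z\in Z^*$ minimizes $f(\bar x,\cdot)$ on $Z$.

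Suppose that none of these points is c-stationary. Lemma 6.1(ii) gives an open set of directions for each $z\in Z^*$, and some $\mathbf s_l$ has an entry in each of these sets. This tuple is used once every $2^{l+1}$ iterations. Since $\|x_{k+1}-x_k\|\to0$, a subsequence of those iterations has $x_k\to\bar x$ and $z_k$ constant. The constant belongs to $Z^*$, contradicting Lemma 6.1(ii).

*Point (ii).* Cover the points that are not c-stationary by countably many sets $N\times\{\bar z\}$ from Lemma 6.1(ii). By the conditional Borel–Cantelli lemma, almost surely, infinitely many visits to one of them would include infinitely many with $s_k\in C$. Hence each is almost surely visited only finitely often. Lemma 6.1(i) then provides a stationary limit point.

*Point (iii).* The directions visit each nonempty open set with bounded gaps. The subsequence argument of point (i) therefore applies at every limit point. $\Box$

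## 7 Conclusions

We have shown that integer variables change what a dense sequence of directions can guarantee. With the integer variables fixed, one cyclically dense sequence serves all problems. When they are free, a single problem that is convex and piecewise linear in the continuous variables defeats every dense sequence in DFMOINT, from suitable starting points. With $n$ binary and $n+1$ continuous variables, the number of prescribed directions that Algorithm 1 needs per iteration lies between $c\,2^n/n$ and $2^n$.

These results concern the update rules of Algorithm 1, including the common reduction factor, and not all derivative-free methods. The problem of Proposition 5.3 is very large, and we do not claim that the bad starting points are typical. For coinciding objectives, one independent random direction per iteration removes the failure with probability one.
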